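# Beyond One Pitchfork: How Many Stable Fixed Points and Two-Cycles Muon Can Have on a Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with weight decay has one fixed point on a strongly convex loss. Practical Muon is known to have two attracting fixed points on one $2\times2$ quadratic, and an attracting orbit of period two on another. We ask how large these numbers can be for one $n\times n$ matrix, with a fixed batch, positive weight decay, and exact arithmetic. Let $k=\lfloor (n-1)/2\rfloor$. For Muon's five Newton–Schulz steps and $5\le n\le 9404$, we construct a quadratic with condition number arbitrarily close to one and at least $e^{k^2/4}$ fixed points. They attract for every momentum coefficient whenever the decay per step is at most $1/3$. If the number of steps grows logarithmically with $n$, then for large $n$ there can be $e^{n^2/100}$ widely separated fixed points that, at small learning rates, all attract at a rate comparable to weight decay. At every width $n\ge5$, another quadratic, possibly ill-conditioned, has at least $\frac12e^{k^2/4}$ attracting orbits of period two. With $T$ steps, neither count can exceed $e^{O(n^2+nT)}$, so the order $n^2$ in the exponent is optimal for $T\le n$. The separated fixed points require a nonmonotone polynomial. With classical Newton–Schulz coefficients and condition number at most two, there are at most 21 at any width.

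## 1 Introduction

On a strongly convex loss, gradient descent with weight decay and a small learning rate forgets its initialization. Muon with an exact polar factor also has a single target, the minimizer over a spectral norm ball (Pethick et al., 2025; Chen et al., 2026). Practical Muon replaces the polar factor by five polynomial steps whose output overshoots and then falls (Jordan et al., 2024). We ask how many different stable outcomes this update can have.

Anonymous (2026) found that a real mode of practical Muon is stable between a *lower edge* and an *upper edge*, and gave one quadratic example at each. At the lower edge, a pitchfork creates two nearby attracting fixed points. At the upper edge, a flip creates one attracting orbit of period two, on which the input to the matrix map has norm below $10^{-7}$. These examples leave open how many attracting states can coexist and how far apart they can be.

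Our construction starts from the first peak and the first valley of the polynomial. For a suitable isotropic loss, a singular value is in equilibrium at either one. Place $k$ singular values at each. Every rotation between the two groups gives another fixed point, so there is a manifold of fixed points with $k^2$ modes exactly on the lower edge. Now reduce the curvature in the directions orthogonal to a chosen subspace. Points where the subspace crosses the manifold stay fixed, and all their edge modes move inside. A random subspace has exponentially many crossings.

**Contributions.** All results concern the smooth exact-arithmetic update on a fixed batch with positive weight decay.

- **Fixed points at the lower edge.** For $5\le n\le 9404$, the five-step map can have $e^{k^2/4}$ attracting fixed points on a nearly isotropic quadratic (Theorem 1). Each added step enlarges the permitted width by a factor above 11. For large widths and sufficient depth, $e^{n^2/100}$ fixed points can be both far apart and uniformly attracting (Theorem 2).
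- **Orbits at the upper edge.** At every depth and every $n\ge5$, some strongly convex quadratic has $\frac12e^{k^2/4}$ attracting orbits of period two, with inputs of norm about one (Theorem 3).
- **Upper bounds.** No quadratic improves the order of either exponent when the depth is at most $n$ (Theorem 4). For a monotone polynomial bounded by one, the number of separated fixed points is bounded in terms of the condition number alone (Proposition 5).

**Related work.** The two examples of Anonymous (2026) are the closest results, and we use that paper's stability equation throughout. Other analyses give convergence or nonconvergence results for finite Newton–Schulz updates (Do et al., 2026; Wang et al., 2026; Jawanpuria et al., 2026), or describe two-cycles of the exact polar update (Gonon et al., 2026). We know of no earlier bound on how the number of Muon's attracting states grows with width. Appendix A compares the assumptions and credits the geometric tools.

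## 2 Practical Muon

Let $W\in\mathbb R^{n\times n}$ be the weight, $M$ the stored momentum, $G=\nabla\mathcal L$, and $H$ the Hessian. Fix a learning rate $\alpha>0$, momentum $0\le\beta<1$, and weight decay $\lambda>0$, and put $d=\alpha\lambda$. One update is

$$M^+=\beta M+(1-\beta)G(W),\qquad P=\beta M^++(1-\beta)G(W),\qquad W^+=(1-d)W-\alpha\Psi(P).$$

Following Anonymous (2026), we call $P$ the *proposal*. We write $\|\cdot\|$ for the Frobenius norm and for the norm it induces on linear maps, and $\|\cdot\|_{\rm op}$ for the spectral norm of a matrix.

For an odd polynomial $g(s)=\sum_jc_js^{2j+1}$, set $F_g(X)=\sum_jc_jX(X^\top X)^j$ and $\Psi(P)=F_g(P/\nu(P))$. The *$T$-step map* uses

$$\phi(x)=3.4445x-4.7750x^3+2.0315x^5,\qquad g=\phi^{\circ T},\qquad \Gamma=g'(0)=3.4445^T.$$

The standard implementation has $T=5$. Our theorems cover both the additive rule $\nu(P)=\|P\|+10^{-7}$ and the clamp rule $\nu(P)=\max\{\|P\|,10^{-7}\}$. Put $\delta=10^{-7}$ for the first and $\delta=0$ for the second. When $\|P\|>10^{-7}$, we have $\nu=\|P\|+\delta$ and

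$$\mathrm D\Psi(P)[E]=\frac1\nu\left(\mathrm DF_g(X)[E]-\frac{\langle P,E\rangle}{\|P\|}\,\mathrm DF_g(X)[X]\right),\qquad X=P/\nu.\tag{1}$$

We use two known facts.

**Derivative gains** (Noferini, 2017). Let $g[s,t]$ denote the divided difference, with $g[s,s]=g'(s)$. The map $\mathrm DF_g(X)$ is self-adjoint. If $X$ is symmetric with orthonormal eigenpairs $(s_i,v_i)$, its eigenvalue on $v_iv_j^\top\pm v_jv_i^\top$ is $g[s_i,\pm s_j]$. For a general square $X$, the eigenvalues have the same form with singular values $s_i$.

**The two edges** (Anonymous, 2026, Thm. 1). Let $R=\mathrm D\Psi(P)$, $K=\alpha RH$, and $0<d<2$. The eigenvalues of the state Jacobian are the roots $\mu$ of

$$(\mu-\beta)(\mu-1+d)+(1-\beta)\big((1+\beta)\mu-\beta\big)\kappa=0,\qquad \kappa\in\operatorname{spec}K.\tag{2}$$

For real $\kappa$, both roots lie in the open unit disk exactly when

$$-d<\kappa<U_{\beta,d}=\frac{(1+\beta)(2-d)}{(1-\beta)(1+2\beta)}.\tag{3}$$

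These statements are algebraic and hold for any linear maps $R$ and $H$. Note that $U_{\beta,d}\ge2-d$.

A fixed point or periodic orbit is *attracting* if $\nu$ is smooth at its proposals and the Jacobian over one period has spectral radius below one. This implies local exponential stability in all weight and momentum directions.

At a fixed point, $M=P=G(W)$ and $\lambda W=-\Psi(P)$. An orthogonal output would give $\|W\|=\sqrt n/\lambda$. We call fixed points *separated* if their weights are pairwise at least one fifth of this distance apart. Throughout, $n\ge5$ and $k=\lfloor(n-1)/2\rfloor$.

## 3 The Number of Attracting States

We first count fixed points and then control their attraction rate. We next turn to period two, and finish with the upper bounds.

### 3.1 Many Fixed Points at the Lower Edge

**Theorem 1 (Fixed points on a nearly isotropic quadratic).** *Consider the $T$-step map with $T\ge5$ and $5\le n\le\Gamma^2/25$. Fix $\lambda>0$ and $\epsilon>0$. Among strongly convex quadratic losses with condition number $1+\epsilon$,*

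*(a) one has at least $e^{k^2/4}$ attracting fixed points, and*

*(b) one has at least $k^{-k-3}e^{k^2/10}$ separated attracting fixed points.*

*The losses and fixed points do not depend on $\alpha$ or $\beta$. Attraction holds for all $0\le\beta<1$ and $0<d\le1/3$.*

For $T=5$, the width condition reads $n\le9404$. At $n=512$, the two counts exceed $10^{7000}$ and $10^{2200}$. Appendix D gives the proof.

Up to its constant, the width condition is also necessary for Muon to orthogonalize. A normalized proposal has a singular value at most $n^{-1/2}$, and $g(s)\le\Gamma s$ on $[0,1]$. The output therefore has a singular value at most $\Gamma/\sqrt n$.

### 3.2 Attraction Need Not Weaken with Width

Theorem 1 does not say how far the modes move inside the lower edge. The next result keeps them a fixed fraction of $d$ inside.

**Theorem 2 (Uniformly attracting fixed points).** *There are absolute constants $c>0$ and $n_0$, and numbers $d_0(\beta)>0$, with the following property. Consider the $T$-step map with $n_0\le n\le\Gamma^2/25$, and fix $\lambda>0$. Some strongly convex quadratic with condition number at most two has at least $e^{n^2/100}$ separated fixed points at which every eigenvalue of $K$ satisfies*

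$$\operatorname{Re}\kappa\ge-(1-2c)d,\qquad|\kappa|\le6d.$$

*For $0<d\le d_0(\beta)$, the state Jacobian at each of them has spectral radius at most $1-cd$.*

Weight decay alone contracts by $1-d$ per step. Muon can thus forget small perturbations at a comparable rate while its limit retains a constant number of bits per parameter about its initial state. We do not compute $n_0$, so this theorem concerns growing depth and may not cover $T=5$. Appendix E gives the proof.

### 3.3 Many Orbits of Period Two at the Upper Edge

**Theorem 3 (Orbits above the clamp threshold).** *Let $g$ be any odd polynomial with $g'(0)>0>g'''(0)$. Fix $n\ge5$, $0\le\beta<1$, and $\alpha,\lambda>0$ with $d<2$. Some strongly convex quadratic has at least $\frac12e^{k^2/4}$ attracting orbits of minimal period two. All their proposals have norm $1-\delta$.*

The assumption holds for the $T$-step map at every $T\ge1$, and for the classical Newton–Schulz iteration $x\mapsto(3x-x^3)/2$ at every depth. There is no upper limit on width. The loss depends on the hyperparameters, and we do not bound its condition number. Appendix F gives the proof.

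### 3.4 Upper Bounds and the Role of Overshoot

**Theorem 4 (Upper bound for every quadratic).** *Let $g$ be a nonzero odd polynomial and $0<d<2$. On any quadratic loss, the number of attracting orbits with period dividing $p$ is at most*

$$\big(5\cdot8^{n^2}(2\deg g)^n\big)^p.$$

The $T$-step map has degree $5^T$. The largest number of attracting fixed points on a strongly convex quadratic is therefore $e^{\Theta(n^2)}$ when $3.4445^T\ge5\sqrt n$, $5\le T\le n$, and $d\le1/3$. For period two, the largest number is $e^{\Theta(n^2)}$ as $n\to\infty$ even with $T=5$ fixed.

Anonymous (2026, App. C.6) identified two ways for $R$ to reverse a perturbation. One is a negative slope of $g$. The other is normalization, which can do so even when $g$ is increasing. The second mechanism alone cannot produce many separated fixed points on a well-conditioned loss.

**Proposition 5 (Monotone polynomials).** *Let $g$ be an odd polynomial that is nondecreasing on $[0,1]$. Let $\mathcal L$ be $h$-strongly convex with a $\chi h$-Lipschitz gradient. Any set of separated fixed points has at most $1+10\chi g(1)$ elements.*

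Classical Newton–Schulz has $g(1)=1$, so the bound is 21 when $\chi=2$. Appendix G proves both upper bounds.

## 4 Conclusion

Each stability edge of practical Muon can support a number of attracting states that is exponential in the number of parameters. At the upper edge this happens for classical Newton–Schulz as well. At the lower edge, overshoot makes the difference between boundedly many and exponentially many separated fixed points on well-conditioned losses.

These are worst-case statements. Our Hessians are not required to have the structure of a network layer, and we do not estimate basin sizes or the effects of noise and rounding. The best constants in the exponents remain open. So does the growth of the fixed-point count when $T=5$ and $n\to\infty$.

## Guide to the Appendix

Appendix A discusses earlier work. Appendix B locates the peak and valley of the polynomial, and Appendix C counts the crossings of a random subspace. Appendices D, E, and F prove the three constructions. Appendix G proves the upper bounds.

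## A Related Work in Detail

**Convergence of finite polynomial updates.** Wang et al. (2026) prove stationarity bounds for practical Muon with a decay coefficient that shrinks with the training horizon. Do et al. (2026) give error bounds and a stochastic nonconvergence example without weight decay. In our fixed-point constructions the decay coefficient is fixed and the gradient stays nonzero, so those guarantees do not apply.

**Constant steps on quadratics.** Gonon et al. (2026) show that exact polar steps on an isotropic quadratic end in two-cycles. Those cycles vary continuously with the initialization and are not isolated. Jawanpuria et al. (2026) prove that Newton–Schulz steps with zero normalization offset, no momentum, and no decay fail to converge from almost every start. Neither result counts isolated attracting states.

**Counting by random sections.** Computing the expected size of a random linear section from a volume is classical integral geometry (see Edelman & Kostlan, 1995). Using a second moment to show that typical solutions are far apart follows the approach taken for spin glasses (Subag, 2017). Brandt et al. (2017) compute the number of complex points in a linear section of the rotation group and study the real points experimentally. Lai et al. (2024) prove that quadratic optimization over Grassmannians is NP-hard. Our losses are convex and unconstrained, and the Grassmannian is created by the optimizer.

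## B The First Peak and Valley of the Polynomial

**Lemma 6 (Scalar bounds).** *Let $g=\phi^{\circ T}$ with $T\ge5$. There are critical points $a<b$ of $g$ such that*

$$1.99<\Gamma a<2.01,\qquad4.48<\Gamma b<4.51,\qquad1.2023<g(a)<1.2024,\qquad0.6818<g(b)<0.6819.$$

*The number $m=-g[a,b]$ satisfies $2^T<\Gamma/5<m<\Gamma/4$. For $s\in[0.68,1.14]$, we have $g(s)\in[0.68,1.14]$ and $|g'(s)|\le2^T$.*

*Proof.* The equation $\phi'(x)=0$ is quadratic in $x^2$. Its positive roots are $x_1\in(0.5545,0.5546)$ and $x_2\in(1.0501,1.0502)$. The values $\phi(x_1)$ and $\phi(x_2)$ lie in the intervals stated for $g(a)$ and $g(b)$.

Let $\psi$ be the inverse of $\phi$ on $[0,x_1]$. Set $a=\psi^{\circ(T-1)}(x_1)$ and $b=\psi^{\circ(T-1)}(x_2)$. Both are critical points of $g$, with $g(a)=\phi(x_1)$ and $g(b)=\phi(x_2)$. Evaluating $\phi$ at the endpoints gives

$$\psi(x_1)\in(0.1674,0.1675),\qquad\psi^{\circ2}(x_1)\in(0.0487,0.0488),$$
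$$\psi(x_2)\in(0.3720,0.3722),\qquad\psi^{\circ2}(x_2)\in(0.1098,0.1099).$$

Write $\gamma=3.4445$. On $[0,0.11]$ we have $3x\le\gamma x(1-1.39x^2)\le\phi(x)\le\gamma x$. For $y\le0.11$ and every $j$, it follows that

$$y\le\gamma^j\psi^{\circ j}(y)\le y\prod_{i\ge1}\big(1-1.39\,(0.11)^29^{-i}\big)^{-1}\le1.003\,y.$$

Since $40.867<\gamma^3<40.868$, this gives the bounds on $\Gamma a$ and $\Gamma b$, and hence on $m$.

On $[0.68,1.14]$, the minimum of $\phi$ is $\phi(x_2)$ and the maximum is $\phi(0.68)<1.137$. On the same interval, $-1.61<\phi'\le\phi'(1.14)<1.99$. The chain rule completes the proof. □

## C Linear Sections of the Grassmannian

Put $N=k^2$, and recall that $k\ge2$. Let $\mathcal S$ be the space of traceless symmetric $2k\times2k$ matrices, whose dimension is at most $3N$. The set of reflections

$$\mathcal G=\{J\in\mathcal S:J^2=I\}$$

is the Grassmannian of $k$-planes in $\mathbb R^{2k}$. It has dimension $N$ and tangent spaces $\mathcal T_J=\{Z\in\mathcal S:ZJ+JZ=0\}$. A subspace $\mathcal V\subset\mathcal S$ is *transversal* if $\mathcal V\cap\mathcal T_J=0$ for every $J\in\mathcal V\cap\mathcal G$. A set of reflections is *spread* if its pairwise distances exceed $\sqrt{2k}$.

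**Lemma 7 (Many crossings).** *Some transversal subspace contains at least $e^{N/4}$ points of $\mathcal G$. Some transversal subspace contains a spread set of at least $k^{-k-3}e^{N/10}$ points.*

We use the Kac–Rice formula (Azaïs & Wschebor, 2009, Thms. 6.2 and 6.4). Let $f$ be a smooth Gaussian field from an $\ell$-dimensional manifold to $\mathbb R^\ell$. Suppose each $f(x)$ has a density $p_x$ and almost surely all zeros are regular. Then the expected number of zeros is

$$\int p_x(0)\,\mathbb E\big[\,|\det\mathrm Df(x)|\ \big|\ f(x)=0\,\big]\,dx.$$

A weight attached to each zero enters inside the conditional expectation.

*Proof.* Rescale $\mathcal G$ to the unit sphere by writing $x=J/\sqrt{2k}$. If the positive eigenspaces of $x$ and $y$ have principal angles $\theta_i$, then

$$\tau^2:=\|x-y\|^2=\frac4k\sum_{i=1}^k\sin^2\theta_i.\tag{4}$$

Let $A:\mathcal S\to\mathbb R^N$ have independent standard Gaussian entries in orthonormal coordinates. Let $\mathcal Z$ be its set of zeros on the rescaled manifold. By Sard's theorem, $\ker A$ is almost surely transversal.

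**The expected number of zeros.** Let $\sigma_j$ be the area of the unit sphere in $\mathbb R^j$. The restriction of $A$ to the tangent space at $x$ is a Gaussian $N\times N$ matrix independent of $Ax$. Thus $\Lambda=\mathbb E|\mathcal Z|$ is a constant times the volume. The same constant applies to a great $N$-sphere, which has two zeros, so it equals $2/\sigma_{N+1}$. Equation 4 and the standard volume of the Grassmannian (James, 1954) give

$$\Lambda=\frac{2\,\mathrm{vol}}{\sigma_{N+1}},\qquad\mathrm{vol}=\Big(\frac4k\Big)^{N/2}\prod_{j=1}^k\frac{\sigma_{k+j}}{\sigma_j}.$$

Stirling's formula gives $\sigma_j=\sqrt{j/\pi}\,(2\pi e/j)^{j/2}e^{-r_j}$, with $r_j$ positive and decreasing. The function $\omega(t)=(k+t)\log(k+t)-t\log t$ is concave, so the trapezoid rule yields

$$\sum_{j=1}^k\omega(j)\le\int_0^k\omega+\frac{\omega(k)-\omega(0)}2=N\log(4k)-\frac N2+k\log2.$$

Using $\binom{2k}k\ge2^k$, we obtain

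$$\mathrm{vol}\ge\Big(\frac4k\Big)^{N/2}\binom{2k}k^{1/2}(2\pi e)^{N/2}e^{-\frac12\sum_j\omega(j)}\ge\Big(\frac{2\pi e}N\Big)^{N/2}e^{N/4}.$$

Also $\sigma_{N+1}\le\sqrt{2e}\,(2\pi e/(N+1))^{N/2}\le\sqrt e\,(2\pi e/N)^{N/2}$. Hence $\Lambda\ge e^{N/4}$, which proves the first claim.

**A comparison with flat space.** For every nonincreasing $f\ge0$ and every $x$, we claim that

$$\int f(\|x-y\|)\,dy\le k^k\int_{\mathbb R^N}f(\|u\|)\,du.\tag{5}$$

In an eigenbasis of $x$, represent almost every $y$ by the column space of $\binom{(I-\Xi^\top\Xi)^{1/2}}{\Xi}$, where $\Xi\in\mathbb R^{k\times k}$ and $\|\Xi\|_{\rm op}<1$. The singular values of $\Xi$ are $t_i=\sin\theta_i$.

The principal angles have density proportional to $\prod_{i<j}|t_i^2-t_j^2|\,d\theta$ (James, 1954). Lebesgue measure on $\Xi$ gives the same product with $dt$ in place of $d\theta$. With $u=2\Xi/\sqrt k$, we therefore have $\|u\|=\tau$ and $dy=\det(I-\Xi\Xi^\top)^{-1/2}du$. The constant is fixed by Equation 4 at $\Xi=0$.

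Let $z_1,\dots,z_k$ be the columns of $\Xi$. The determinant factors as

$$\det(I-\Xi\Xi^\top)=\prod_{j=1}^k\Big(1-z_j^\top\big(I-\textstyle\sum_{i<j}z_iz_i^\top\big)^{-1}z_j\Big),$$

and $\|\Xi\|_{\rm op}<1$ means that all factors are positive. Along a ray in $z_j$, the $j$th factor is $1-r^2/\ell^2$ for some $\ell>0$. For nonincreasing $\tilde f\ge0$, Chebyshev's integral inequality gives

$$\int_0^\ell\frac{\tilde f(r)\,r^{k-1}}{\sqrt{1-r^2/\ell^2}}\,dr\le\Big(k\int_0^1\frac{r^{k-1}\,dr}{\sqrt{1-r^2}}\Big)\int_0^\ell\tilde f(r)\,r^{k-1}\,dr\le k\int_0^\infty\tilde f(r)\,r^{k-1}\,dr.$$

Apply this to $z_k,z_{k-1},\dots,z_1$ in turn. Each application removes one factor at a cost of $k$, which proves Equation 5.

**Close pairs of zeros.** Apply Kac–Rice to $(x,y)\mapsto(Ax,Ay)$ on pairs with $0<\tau\le1$. Let $\vartheta$ be the angle between $x$ and $y$, so that $\sin^2\vartheta\ge3\tau^2/4$. The density at zero is $(2\pi\sin\vartheta)^{-N}$.

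Given $Ax=Ay=0$, each row of $A$ restricted to the tangent space at $x$ has covariance $I-ww^\top$. Here $w$ is the tangential component of $y/\sin\vartheta$. The restricted determinant thus has second moment $N!\,(1-\|w\|^2)$.

The quantity $(1-\|w\|^2)\sin^2\vartheta$ is the squared distance from $y$ to the span of $x$ and its tangent space. It is at most the squared distance from $y-x$ to the tangent space, which is

$$\frac4k\sum_i\sin^4\theta_i\le\frac{k\tau^4}4.$$

The same bound holds at $y$. By Cauchy–Schwarz, the Kac–Rice integrand is at most

$$\frac{N!}{(2\pi)^N}\,\frac k3\,\Big(\frac43\Big)^{N/2}\tau^{2-N}.$$

Equation 5 bounds $\int_{\tau\le1}\tau^{2-N}dy$ by $k^k\sigma_N/2$. Since $N!\,\sigma_N\sigma_{N+1}=2N(2\pi)^N$, the expected number of ordered close pairs is at most $\Lambda k^{k+3}(4/3)^{N/2}/6$.

**Selecting a spread set.** For $x\in\mathcal Z$, let $q(x)$ count the zeros within distance one of $x$, including $x$ itself. We have shown that $\mathbb E\sum_xq(x)\le\Lambda k^{k+3}(4/3)^{N/2}$. Note that $\frac14-\frac12\log\frac43>\frac1{10}$. For any random subset $\mathcal Z'\subset\mathcal Z$, Cauchy–Schwarz now gives

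$$\mathbb E\sum_{x\in\mathcal Z'}\frac1{q(x)}\ge\frac{(\mathbb E|\mathcal Z'|)^2}{\mathbb E\sum_{x\in\mathcal Z}q(x)}\ge\Big(\frac{\mathbb E|\mathcal Z'|}\Lambda\Big)^2k^{-k-3}e^{N/10}.\tag{6}$$

By the Caro–Wei bound, a finite graph has an independent set of size at least $\sum_v(1+\deg v)^{-1}$ (Alon & Spencer, 2016). So $\mathcal Z'$ contains a spread set of size at least $\sum_{x\in\mathcal Z'}1/q(x)$. Taking $\mathcal Z'=\mathcal Z$ proves the second claim. □

## D Proof of Theorem 1

### D.1 A Manifold of Fixed Points on the Lower Edge

Split the rows and columns into groups of sizes $1$, $2k$, and $n-2k-1$, where the last may be empty. Regard $\mathcal S$ as lying in the middle block, and let $E_0=e_1e_1^\top$. Take $a,b,m$ from Lemma 6. The width condition gives $k(a^2+b^2)<0.49$, so

$$s_0=\sqrt{(1-\delta)^2-k(a^2+b^2)}\in(0.7,1).$$

For $J\in\mathcal G$, define

$$X_J=\operatorname{diag}\Big(s_0,\ \frac{a+b}2I+\frac{b-a}2J,\ 0\Big).$$

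Then $\nu(X_J)=1$ and

$$\Psi(X_J)=\operatorname{diag}\Big(g(s_0),\ \frac{g(a)+g(b)}2I-\frac{g(a)-g(b)}2J,\ 0\Big).\tag{7}$$

By the definition of $m$, the matrix $Y=mX_J+\Psi(X_J)$ does not depend on $J$.

Let $S_J=\mathrm DF_g(X_J)$. The derivative gains and Lemma 6 give its spectrum:

- On $\mathcal T_J$, the symmetric directions coupling the $a$ and $b$ eigenspaces, the eigenvalue is $g[a,b]=-m$.
- On the first row and column, the eigenvalues involve $s_0$ and have modulus at most $2^T<m$.
- All other eigenvalues lie in $[0,\Gamma]$, since $g'(a)=g'(b)=0$ and $0\le g(s)\le\Gamma s$ for $s\in\{0,a,b\}$.

Thus $S_J\preceq\Gamma I$, and $S_J+mI$ is positive semidefinite with kernel $\mathcal T_J$. Moreover,

$$S_J[X_J]=s_0g'(s_0)E_0.\tag{8}$$

### D.2 The Quadratic Loss and Its Fixed Points

For a positive definite operator $C$ on $n\times n$ matrices and a matrix $Y'$, set

$$\mathcal L(W)=\frac1{2\lambda}\big\langle\lambda W+Y',\,C^{-1}[\lambda W+Y']\big\rangle.\tag{9}$$

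Its Hessian is $\lambda C^{-1}$, so $K=dRC^{-1}$. The state $(-\Psi(P)/\lambda,\,P)$ is a fixed point whenever

$$C[P]+\Psi(P)=Y'.\tag{10}$$

Take either subspace $\mathcal V$ from Lemma 7. Let $B$ be the orthogonal projection onto the complement of $\mathcal V$ within $\mathcal S$. Choose $C=m(I+\epsilon B)$ and $Y'=Y$. The condition number is $1+\epsilon$. For $J\in\mathcal V\cap\mathcal G$ we have $B[X_J]=0$, so $P=X_J$ solves Equation 10 exactly.

By Equation 7, two of these weights are at distance at least $0.26\|J-J'\|/\lambda$. Since $2k\ge2n/3$, a spread set gives distances above $0.21\sqrt n/\lambda$. Its fixed points are therefore separated.

### D.3 Stability in All Weight and Momentum Directions

The operator $S_J+C=(S_J+mI)+m\epsilon B$ is a sum of two positive semidefinite maps. Their common kernel is $\mathcal T_J\cap\mathcal V=0$. Together with $\Gamma<5m$, this gives

$$-C\prec S_J\prec5C.$$

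The map $S_JC^{-1}$ is similar to $C^{-1/2}S_JC^{-1/2}$, so its eigenvalues are real and lie in $(-1,5)$.

By Equations 1 and 8, the range of $R-S_J$ lies in the line spanned by $E_0$. This line is invariant under $S_J$, $R$, and $C$. On the quotient by the line, $K$ agrees with $dS_JC^{-1}$. On the line, $K$ has eigenvalue

$$\frac dm\,g'(s_0)\Big(1-\frac{s_0^2}{1-\delta}\Big)\in(-d,d).$$

Every eigenvalue of $K$ is thus real and lies in $(-d,5d)$. For $d\le1/3$ we have $5d\le2-d\le U_{\beta,d}$, and Equation 3 gives attraction. □

## E Proof of Theorem 2

We first add a few equations to the section so that its crossings are uniformly transversal. The crossings then solve Equation 10 only approximately. A small random change of $Y'$ turns enough of them into exact solutions.

Throughout this appendix, $\xi>0$ is a sufficiently small absolute constant and $n$ is sufficiently large in terms of $\xi$. Constants in $O(\cdot)$ do not depend on $\xi$, $n$, or $T$. We keep the notation of Appendix D.

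### E.1 Uniformly Transversal Sections

**Lemma 8 (Approximate crossings).** *There are an operator $0\preceq B\preceq I$ on $\mathcal S$ and a spread set $\mathcal J\subset\mathcal G$ of size at least $e^{N/20}$ such that, for each $J\in\mathcal J$,*

$$\|B[J]\|\le\xi^{20}\sqrt{2k},\qquad\langle Z,B[Z]\rangle\ge\xi^3\|Z\|^2\quad\text{for all }Z\in\mathcal T_J.$$

*Proof.* Keep $A$ and $\mathcal Z$ from Lemma 7. Append an independent Gaussian matrix $A'$ with $\lceil\xi N\rceil$ rows, and call the result $\widehat A$.

For a standard Gaussian $\ell\times\ell'$ matrix with $\ell\ge\ell'$, the largest singular value exceeds $\sqrt\ell+\sqrt{\ell'}+t$ with probability at most $e^{-t^2/2}$. The same bound holds for the smallest falling below $\sqrt\ell-\sqrt{\ell'}-t$ (Davidson & Szarek, 2001, Thm. II.13).

Call $x\in\mathcal Z$ *good* if $\widehat A$ has smallest singular value at least $\xi\sqrt N/6$ on the tangent space at $x$. Since $\sqrt{1+\xi}-1\ge\xi/3$, this fails at a fixed $x$ with probability at most $e^{-\xi^2N/72}$. For a Gaussian $N\times N$ matrix, the great sphere calculation in Lemma 7 gives $\mathbb E|\det|=2(2\pi)^{N/2}/\sigma_{N+1}$. Hence

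$$\frac{\mathbb E\det^2}{(\mathbb E|\det|)^2}=\frac{N\sigma_{N+1}}{2\sigma_N}\le2N.$$

By weighted Kac–Rice and Cauchy–Schwarz, the expected number of zeros that are not good is at most $\Lambda\sqrt{2N}\,e^{-\xi^2N/144}\le\Lambda/2$.

Call $x$ *small* if $\|A'x\|\le\xi^{20}\sqrt N$. Given $A$, this has probability at least $(\xi^{20}/2)^{\lceil\xi N\rceil}\ge e^{-N/100}$. It is conditionally independent of whether $x$ is good, because $x$ is orthogonal to its tangent space. The number $q(x)$ depends only on $A$. Apply Equation 6 to the good zeros. The largest spread set of good and small zeros then has expected size at least

$$\tfrac14e^{-N/100}k^{-k-3}e^{N/10}>e^{N/20}+1.$$

A spread set has at most $3^{3N}$ points by comparing volumes of balls. The event $\|\widehat A\|>10\sqrt N$ has probability at most $e^{-18N}$, so it contributes less than one to this expectation. Some realization therefore has $\|\widehat A\|\le10\sqrt N$ and a spread set of at least $e^{N/20}$ good and small zeros.

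Take $B=\widehat A^\top\widehat A/(100N)$. Smallness gives the first inequality. Goodness gives the second, since $\xi^2/3600\ge\xi^3$. □

### E.2 The Derivative Near a Crossing

Let $S_J^\circ$ agree with $S_J$ on the lower right $(n-1)\times(n-1)$ block and vanish on the first row and column. Its eigenvalues are $-m$ on $\mathcal T_J$ and lie in $[0,\Gamma]$ elsewhere. Equation 8 gives $S_J^\circ[X_J]=0$.

Let $\mathcal E$ be the space of symmetric matrices of the block form $\operatorname{diag}(*,*,0)$. Its dimension is $2k^2+k+1\le3N$.

**Lemma 9 (A neighborhood in spectral norm).** *If $Z\in\mathcal E$ and $\|Z\|_{\rm op}\le\xi^6$, then $\|\mathrm D\Psi(X_J+Z/m)-S_J^\circ\|\le\xi^5m$.*

*Proof.* Put $P=X_J+Z/m$ and $X=P/\nu(P)$. Since $m>\Gamma/5\ge\sqrt n$, we have $\|Z/m\|\le\xi^6$. Thus $\nu(P)=1+O(\xi^6)$ and $\|X-X_J\|=O(\xi^6)$. The corner entry of $X$ lies in $[0.68,1]$. The lower right blocks of $\Gamma X$ and $\Gamma X_J$ have spectral norm at most five and differ by $O(\xi^6)$ in spectral norm.

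The polynomials $z\mapsto g(z/\Gamma)$ are bounded on the complex disk $|z|\le10$, uniformly in $T$. Indeed, $|\phi(z)|\le\gamma|z|(1+2|z|^2)$ for $|z|\le1$. Induction gives $|\phi^{\circ j}(z/\Gamma)|\le11\gamma^{j-T}$ for $j\le T-5$, and the last five steps form a fixed polynomial. By Cauchy's estimate, the coefficient of $z^j$ in $g(z/\Gamma)$ is $O(10^{-j})$.

On the spectral ball of radius five, the derivative of a matrix monomial of degree $j$ has Lipschitz constant at most $j^25^{j-2}$ with respect to the spectral norm. Summing over $j$ shows that $\mathrm DF_g(X)-S_J^\circ$ has norm $O(\xi^6\Gamma)$ on the lower right block.

On the first row and column, Lemma 6 and the derivative gains bound $\mathrm DF_g(X)$ by $O(2^T)$. The width condition forces $T\to\infty$ with $n$, so $2^T\le\xi^6\Gamma$ for large $n$. Hence $\|\mathrm DF_g(X)-S_J^\circ\|=O(\xi^6\Gamma)$. Since $S_J^\circ[X_J]=0$, we also have $\|\mathrm DF_g(X)[X]\|=O(\xi^6\Gamma)$. Equation 1 and $\Gamma<5m$ complete the proof. □

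### E.3 Making the Fixed Points Exact

Extend $B$ from Lemma 8 by zero on $\mathcal S^\perp$, and put $C=m(I+B)$. Its condition number is at most two. For $J\in\mathcal J$, set $L_J=(S_J^\circ+C)/m$.

Split a matrix $Z$ into $Z_1\in\mathcal T_J$ and $Z_2\perp\mathcal T_J$. Then

$$\langle Z,L_J[Z]\rangle\ge\|Z_2\|^2+\|B^{1/2}Z\|^2,\qquad\xi^3\|Z_1\|^2\le\|B^{1/2}Z_1\|^2\le2\|B^{1/2}Z\|^2+2\|Z_2\|^2.$$

It follows that $L_J\succeq(1+2\xi^{-3})^{-1}I\succeq\xi^4I$.

The maps $\Psi$, $C$, and $L_J$ preserve $\mathcal E$. On the convex set $\Omega_J=\{u\in\mathcal E:\|L_J^{-1}u\|_{\rm op}<\xi^6\}$, define

$$\Phi_J(u)=C[P]+\Psi(P)-Y\in\mathcal E,\qquad P=X_J+L_J^{-1}u/m.$$

Lemma 9 gives $\|\mathrm D\Phi_J-I\|\le\xi$. So $\Phi_J$ is injective, with Jacobian determinant at least $(1-\xi)^{3N}\ge e^{-4\xi N}$. Lemma 8 gives

$$\|\Phi_J(0)\|=\tfrac12\big(g(a)-g(b)\big)\|B[J]\|\le\xi^{20}\sqrt{2k}.$$

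Let $\mathbb P$ be the centered Gaussian measure on $\mathcal E$ with covariance $\eta^2I$, where $\eta=\xi^{11}/\sqrt k$. The middle block of $u/\eta$ is distributed as the symmetric part of a standard Gaussian matrix. Thus $\mathbb E\|u\|_{\rm op}\le\eta(1+2\sqrt{2k})\le4\xi^{11}$.

The covariance of $L_J^{-1}u$ is dominated by that of $\xi^{-4}u$. Jensen's inequality therefore gives $\mathbb E\|L_J^{-1}u\|_{\rm op}\le4\xi^7$. By Markov's inequality, the set

$$\Omega_J'=\{u\in\Omega_J:\|u\|\le4k\eta\}$$

has probability at least $1-4\xi-3/16\ge1/2$. On this set,

$$\|\Phi_J(u)\|\le(1+\xi)\|u\|+\xi^{20}\sqrt{2k}\le\|u\|+5\xi k\eta,$$

so $\|\Phi_J(u)\|^2\le\|u\|^2+42\xi N\eta^2$. The Gaussian density at $\Phi_J(u)$ is thus at least $e^{-21\xi N}$ times its value at $u$. Changing variables gives

$$\mathbb P\big(\Phi_J(\Omega_J')\big)\ge\tfrac12e^{-25\xi N}.$$

Sum over $J\in\mathcal J$. Since $N/n^2\to1/4$, some $v\in\mathcal E$ lies in at least $\frac12e^{N/20-25\xi N}\ge e^{n^2/100}$ of these images. Use the loss in Equation 9 with $Y'=Y+v$. Each such image supplies an exact solution of Equation 10.

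By Lemma 9, $\|\mathrm D\Psi\|\le6m$ on the segment from $X_J$ to this solution. The corresponding weight is within $6\xi^6\sqrt n/\lambda$ of $-\Psi(X_J)/\lambda$. Those reference weights are more than $0.21\sqrt n/\lambda$ apart, so the fixed points are separated.

### E.4 The Rate of Attraction

At each of these fixed points, Lemma 9 shows that the self-adjoint part of $R+C$ is at least $m(\xi^4-\xi^5)I\succeq\frac14\xi^4C$. The map $K/d+I$ is similar to $C^{-1/2}(R+C)C^{-1/2}$, so its eigenvalues have real part at least $\xi^4/4$. Also $\|K\|\le d\|R\|/m\le6d$. This proves the bounds on $\kappa$ with $c=\xi^4/8$.

Put $\kappa=dz$ in Equation 2. At $d=0$ its roots are $\beta$ and $1$, both simple. Uniformly for $|z|\le6$, the roots are therefore

$$\beta+O_\beta(d),\qquad1-d(1+z)+O_\beta(d^2).$$

Since $\operatorname{Re}(1+z)\ge2c$, both have modulus at most $1-cd$ when $d\le d_0(\beta)$. □

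## F Proof of Theorem 3

### F.1 The Quadratic Loss and Its Orbits

Since $g'(0)>0>g'''(0)$, we can choose $s>0$ so small that $0<g'(s)<g(s)/s$ and $2ks^2<1/2$. In this appendix, put $s_0=\sqrt{(1-\delta)^2-2ks^2}$.

Take the first subspace $\mathcal V$ of Lemma 7. Let $B$ be the orthogonal projection onto its complement in all of $\mathbb R^{2k\times2k}$, and set

$$h=\frac{U_{\beta,d}\,s}{\alpha g(s)},\qquad H_1=h(I+B)^{-1}.$$

Write $W_1$ for the middle block of $W$ and $W_2$ for all remaining entries, and split $M$ and $P$ in the same way. The loss

$$\mathcal L_\zeta(W)=\tfrac12\langle W_1,H_1[W_1]\rangle+s_0\langle E_0,W\rangle+\tfrac\zeta2\big\|W_2+g(s_0)E_0/\lambda\big\|^2$$

is strongly convex for $\zeta>0$. For $J\in\mathcal V\cap\mathcal G$, consider the state

$$W_1=\frac{\alpha g(s)}{2-d}J,\qquad M_1=-\frac{1-\beta}{1+\beta}hW_1,\qquad W_2=-\frac{g(s_0)}\lambda E_0,\qquad M_2=s_0E_0.$$

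Since $B[J]=0$, the gradient has parts $hW_1$ and $s_0E_0$. Substitution gives $M_1^+=-M_1$, $M_2^+=P_2=s_0E_0$, and

$$P_1=\frac{(1-\beta)(1+2\beta)}{1+\beta}hW_1=sJ.$$

Thus $\nu(P)=1$, $W_1^+=-W_1$, and $W_2^+=W_2$. For every $\zeta$, the update exchanges the states for $J$ and $-J$. This gives at least $\frac12e^{N/4}$ orbits of minimal period two.

### F.2 Stability in All Weight and Momentum Directions

First take $\zeta=0$, and order the variables as $M_2$, $(W_1,M_1)$, $W_2$. At both orbit points the Jacobian is block triangular. Its outer diagonal blocks are $\beta I$ and $(1-d)I$. Its middle block is the Muon Jacobian formed from $H_1$ and the compression $R_1$ of $R$ to the middle block.

The map $\mathrm DF_g(\pm sJ)$ is the same for both signs and has eigenvalues $g'(s)$ and $g(s)/s$. The matrix $J$ lies in the first eigenspace. The symmetric matrices in the second eigenspace form exactly $\mathcal T_J$.

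By Equation 1, $R_1$ differs from this map only in that its eigenvalue on $J$ is multiplied by $1-2ks^2/(1-\delta)\in(0,1)$. So $\widetilde R=sR_1/g(s)$ is self-adjoint, with $0\preceq\widetilde R\preceq I$. The common kernel of $I-\widetilde R$ and $B$ is $\mathcal T_J\cap\mathcal V=0$. Hence $\widetilde R\prec I+B$, and

$$\operatorname{spec}(\alpha R_1H_1)=\operatorname{spec}\big(U_{\beta,d}\,\widetilde R\,(I+B)^{-1}\big)\subset[0,U_{\beta,d}).$$

By Equation 3, the middle block has spectral radius below one. The two Jacobians have the same diagonal blocks, so their product also has spectral radius below one. There are finitely many orbits, and they do not move with $\zeta$. By continuity, they are all attracting for sufficiently small $\zeta>0$. □

## G Proofs of the Upper Bounds

### G.1 Proof of Theorem 4

The idea is to treat singular vectors as unknowns, so that only $n$ equations per update have high degree. We use Bézout's inequality: the complex zero set of a polynomial system has at most as many irreducible components as the product of the degrees (Heintz, 1983).

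Fix a $p$-periodic sequence of matrices $\Delta_j$, and use them in place of $\Psi(P)$ in the update. Since $|1-d|<1$ and $\beta<1$, there is a unique $p$-periodic sequence of states. Because $G$ is affine, its initial state $z(\Delta)$ and its proposals $P_j(\Delta)$ are affine in $\Delta$.

For each $j=1,\dots,p$, introduce complex unknowns $Q_j,Q_j'\in\mathbb C^{n\times n}$, $s_j,y_j\in\mathbb C^n$, and $t_j\in\mathbb C$. Put $\Delta_j=Q_j\operatorname{diag}(y_j)Q_j'^\top$ and impose

$$Q_j^\top Q_j=Q_j'^\top Q_j'=I,\qquad y_{ji}=g(s_{ji}),\qquad t_jQ_j\operatorname{diag}(s_j)Q_j'^\top=P_j(\Delta).$$

Add the equation $t_j^2\sum_is_{ji}^2=(t_j-\delta)^2$, or $t_j=10^{-7}$ for a proposal below the clamp threshold. The product of the degrees, summed over these choices, is at most

$$\big(2^{n(n+1)}\cdot(\deg g)^n\cdot4^{n^2}\cdot(4+1)\big)^p.$$

This is the stated bound.

An attracting orbit gives a real solution through singular value decompositions of its normalized proposals. Near this solution, the added equations force $t_j$ to equal the holomorphic extension of $\nu$ at $P_j$. The others then force $\Delta_j=F_g(P_j/t_j)$. For every nearby complex solution, $z(\Delta)$ is therefore a fixed point of the holomorphic extension of the $p$-step map.

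The original fixed point of that map is isolated, because one is not an eigenvalue of its Jacobian. So the polynomial map $z(\Delta)$ is constant on the zero set near the real solution. It is then constant on every irreducible component through that solution. Distinct attracting orbits thus give distinct components. □

### G.2 Proof of Proposition 5

All divided differences of $g$ on $[-1,1]$ are nonnegative. Hence $\mathrm DF_g\succeq0$ on the Frobenius unit ball, and $\langle X-X',F_g(X)-F_g(X')\rangle\ge0$ there.

Let $W,W'$ be the weights of two fixed points. Write their gradients as $P=\nu X$ and $P'=\nu'X'$, where $\nu=\nu(P)$ and $\nu'=\nu(P')$. Since $\lambda W=-F_g(X)$ and $\lambda W'=-F_g(X')$, we have $\langle X-X',W-W'\rangle\le0$. Using $P-P'=\nu(X-X')+(\nu-\nu')X'$ and $\|X'\|\le1$ gives

$$h\|W-W'\|^2\le\langle P-P',W-W'\rangle\le|\nu-\nu'|\,\|W-W'\|.$$

Both normalization rules are 1-Lipschitz, so

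$$h\|W-W'\|\le|\nu-\nu'|\le\chi h\|W-W'\|.$$

Every fixed weight has norm at most $g(1)\sqrt n/\lambda$. The values of $\nu$ at fixed points therefore lie in an interval of length $2\chi hg(1)\sqrt n/\lambda$. At separated fixed points they differ by at least $h\sqrt n/(5\lambda)$. There can be at most $1+10\chi g(1)$ such values. □
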